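# Provably Optimal Multi-Pass Estimation of Structural Equation Models: Trading Samples, Memory and Epochs

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of an adversarial estimator of a structural equation model (SEM) depends on the sample size, the size of its two networks and the number of epochs. Liao et al. (2020) gave a sufficient sample size and width for one epoch. We determine how far such requirements can be lowered, for every number of epochs. For nonparametric instrumental variable regression in the tangent kernel space of 2-layer ReLU networks, we find the sample complexity of algorithms with $S$ bits of memory and $P$ passes, up to logarithmic factors. Once the answer fits in memory, this complexity depends only on the product $SP$. The lower bound covers every architecture and update rule, and it survives double sampling. The dimension-free sample exponent of Liao et al. turns out to be optimal at the smallest feasible memory, where any improvement requires polynomially many epochs.

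## 1 Introduction

Many SEMs identify a function $f$ through an operator equation $Af=b$. The leading case is instrumental variable (IV) regression, where $(Af)(z)=\mathbb E[f(X)\mid Z=z]$ and $b(z)=\mathbb E[Y\mid Z=z]$. Liao et al. [1] estimate $f$ by one pass of stochastic gradient descent-ascent on

$$\min_f\max_u\ \mathbb E\big[(f(X)-Y)u(Z)+\tfrac\alpha2f(X)^2-\tfrac12u(Z)^2\big],$$

with two neural networks of width $m$. Under a source condition of order $\beta\le2$, their Theorem 4.2 bounds the squared error after $T$ observations by $O\big((T^{-1/2}+m^{-1/4})^{\beta/(\beta+1)}\big)$. With $\gamma=1+1/\beta$, squared error $\varepsilon$ thus costs $\varepsilon^{-2\gamma}$ observations and width $\varepsilon^{-4\gamma}$.

A classical minimax bound cannot show how far these two costs can be lowered together, or what further epochs are worth. We therefore study all algorithms that keep $S$ bits and make $P$ passes. For networks with input dimension $d$, put

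$$p=1-\tfrac1d,\quad \alpha=\varepsilon^{1/\beta},\quad \mu=\alpha\varepsilon,\quad D=\varepsilon^{-p},\quad K=\mu^{-p},$$

$$\tau(M)=\frac K\mu\left(\frac DM+\sqrt{\frac{\varepsilon D}M}\right).\tag{1}$$

Here $D$ is the number of coefficients needed to describe $f$, and $K\gg D$ is the number needed to describe the best adversary.

This paper makes three contributions. **First**, we prove that every such algorithm needs about $\tau(\min\{SP,K\})$ observations, with no restriction on $P$. **Second**, we match this bound for all $\beta\le2$, using a small adversary that is redrawn repeatedly. **Finally**, we characterize the exponents that are achievable in every dimension, which is the form of guarantee given in [1].

### 1.1 Examples of the tradeoff

**Example 1 (The value of an epoch).** Let $S$ be of order $D$, up to logarithms. Then $P\le K/D$ passes reduce the required sample size by the factor $1/P+\sqrt{\varepsilon/P}$. Repeated data are as good as fresh data for the first $\min\{1/\varepsilon,K/D\}$ epochs. If $\beta<p$, a phase of square-root returns follows. Epochs beyond $K/D$ do not improve the rate.

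**Example 2 (Dimension-free exponents).** For $\beta=1/2$, the bound of [1] asks for $\varepsilon^{-6}$ observations and width $\varepsilon^{-12}$. The optimal dimension-free sample sizes are as follows.

| Memory | Passes | Observations |
|---|---|---|
| $\varepsilon^{-1}$ | $1$ | $\varepsilon^{-6}$ |
| $\varepsilon^{-1}$ | $\varepsilon^{-1}$ | $\varepsilon^{-5}$ |
| $\varepsilon^{-1}$ | $\varepsilon^{-2}$ | $\varepsilon^{-4.5}$ |
| $\varepsilon^{-3}$ | $1$ | $\varepsilon^{-4.5}$ |
| unlimited | unlimited | $\varepsilon^{-4.5}$ |

**Example 3 (Double sampling).** The adversary is motivated in [1] by the lack of two independent draws of $(X,Y)$ for the same $Z$. Our lower bound holds even when such draws are supplied.

### 1.2 Related work

**Rates for IV regression.** Dikkala et al. [2] and Bennett et al. [3] obtain faster rates for adversarial estimators computed from the stored sample. Minimax lower bounds appear in [4, 5, 6], and Chen et al. [7] give streaming algorithms for parametric models. None of these works gives a lower bound involving memory or passes. The two terms of $\tau(K)$ correspond to the two variance terms of linear IV regression with many instruments [8].

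**Learning with bounded memory.** Memory–sample lower bounds are known for parities [9], linear regression [10], correlation detection [11], distribution testing [12] and entropy estimation [13]. In nonparametric regression, one pass with minimal memory is already rate optimal [14]. To our knowledge, no multi-pass tradeoff was known for IV regression.

**Borrowed techniques.** Our lower bound uses the interactive data processing inequality of Liu, Cuff and Verdú [15], in the form given by Hadar et al. [16]. Random-sign nuisance priors are standard in semiparametric lower bounds [17]. The algorithm combines split-sample IV [18], iterative sketching [19] and recursive preconditioning [20] along a chain of ridge penalties, as in [21].

### 1.3 Notations

We write $\|\cdot\|$ for $L^2$ and operator norms, $|\cdot|$ for the Euclidean norm, and $|v|_H^2=v^\top Hv$. Put $q=d-1$ and $\ell=\lceil\log(1/\varepsilon)\rceil$. Constants $c,C>0$ depend only on $d,\beta,B$, and $\varepsilon$ is sufficiently small. In the proofs we change $D$ and $K$ by constant factors when convenient. Information is measured in nats.

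## 2 Multi-pass SEM

### 2.1 Problem setup

Let $d\ge3$ and $X,Z\in[0,1]^q$, and feed a point $x$ to the network as $(x,1)/\sqrt d$. Let $\mathcal F$ be the reproducing kernel Hilbert space of the tangent kernel in [1, Section 3].

This kernel is homogeneous, and on the sphere it equals $t/4+t\arcsin(t)/(2\pi)$ at inner product $t$. Its eigenvalues at even degrees $k$ are positive and of order $k^{-d}$ [22, Theorem 1], and its odd part is linear. Our inputs point into an open hemisphere. Hence $\mathcal F$ is the Sobolev space $H^{d/2}([0,1]^q)$, with an equivalent norm. In particular, $\|h\|_\infty\le C\|h\|_{\mathcal F}$.

Let $\Pi_j$, $j\ge j_0$, be the orthogonal projections onto the spaces $\mathcal V_j$ of a sufficiently regular boundary-corrected wavelet basis [23]. Then

$$\|h\|_{\mathcal F}^2\asymp\|\Pi_{j_0}h\|^2+\sum_{j\ge j_0}2^{jd}\|(\Pi_{j+1}-\Pi_j)h\|^2.\tag{2}$$

The space $\mathcal V_j$ has an orthonormal basis of $2^{jq}$ functions bounded by $C2^{jq/2}$, of which at most $C$ are nonzero at any point. Fix $J,J'$ with $2^{-Jd}\asymp\varepsilon$ and $2^{-J'd}\asymp\mu$. Then $\dim\mathcal V_J\asymp D$ and $\dim\mathcal V_{J'}\asymp K$.

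### 2.2 Computational model

An algorithm reads $T$ i.i.d. copies of $(X,Z,Y)$ a total of $P$ times, always in the same order. Between reads it keeps a state in $\{0,1\}^S$. The next state is an arbitrary measurable function of the current state, the current observation, the time and a read-only random seed. The output $\hat f$ is a function of the final state and the seed.

This model includes the algorithm of [1] with weights stored to logarithmic precision and a randomly chosen iterate as output. In that case $S=\tilde O(md)$.

## 3 Algorithm

### 3.1 A sketched adversary

Let $\phi\in\mathbb R^D$ and $\chi\in\mathbb R^K$ list the bases of $\mathcal V_J$ and $\mathcal V_{J'}$, and let $f_\theta=\theta^\top\phi$. Define

$$G=\mathbb E[\chi(Z)\phi(X)^\top],\quad \mathbf b=\mathbb E[\chi(Z)Y],\quad Q=G^\top G,\quad H=Q+\alpha I,\quad \theta^\circ=H^{-1}G^\top\mathbf b.$$

A *window* consists of $2n$ consecutive observations. Let $\hat G_1,\hat{\mathbf b}_1$ be the empirical versions of $G,\mathbf b$ on its first half, and $\hat G_2$ that of $G$ on its second half. Draw from the seed a fresh $M\times K$ matrix $R$ with independent $N(0,1/M)$ entries, and put

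$$W=R^\top R,\qquad \hat Q=\hat G_2^\top W\hat G_1,\qquad \hat g(\theta)=\hat G_2^\top W(\hat G_1\theta-\hat{\mathbf b}_1)+\alpha\theta.$$

Either $\hat Q\theta$ or $\hat g(\theta)$ can be computed in $M/m$ readings of the window while storing $O(D+m)$ numbers. Each reading treats a group $R'$ of $m$ rows. For $\hat g$, the first half fits the adversary's weights $\omega=R'(\hat G_1\theta-\hat{\mathbf b}_1)$. The second half averages $u_\omega(Z)\phi(X)$, where $u_\omega=\omega^\top R'\chi$. For $\hat Q\theta$, omit $\hat{\mathbf b}_1$.

### 3.2 Preconditioned updates

Fix a large constant integer $\nu$. Let $L=\lceil\log_\nu(1/\alpha)\rceil$ and $a_l=\max\{\nu^{-l},\alpha\}$. Define $\mathrm{Solve}_0(g)=g/2$. For $l\ge1$, $\mathrm{Solve}_l(g)$ starts at $x=0$ and returns the result of $9\nu$ updates

$$x\leftarrow x+\mathrm{Solve}_{l-1}\big(g-(\hat Q+a_lI)x\big).$$

Choose

$$N_0=\lceil C\ell\rceil,\quad m=\min\{K,\lfloor cS/\ell\rfloor\},\quad s=\min\{\lfloor K/m\rfloor,\lceil P/(2N_0)\rceil\},\quad n_0=\lceil\tau(ms)\rceil.$$

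**Algorithm 1.** Start at $\theta=0$ and run $N_0$ stages. Stage $t$ uses only the $t$-th stretch of $8n_0$ observations.

1. Let $n=\min\{n_0,\lceil K/\alpha\rceil\}$. Average $\hat g(\theta)$ over $\lceil n_0/n\rceil$ disjoint windows in the first half of the stretch, each with $ms$ rows. Call the result $\bar g$.
2. Set $\theta\leftarrow\theta-\mathrm{Solve}_L(\bar g)$, using the second half of the stretch. Put $w_l=\varepsilon^{1/(4d)}sn_0\alpha/a_l$. Each product $\hat Qx$ at level $l$ uses $n=\min\{\lceil w_l\rceil,n_0\}$ and $m\lceil w_l/n_0\rceil$ rows. Windows are placed consecutively. A window that does not fit is placed at the start of this half in the next pass.

Output $f_\theta$.

## 4 Main results

Write $f^a=(A^*A+aI)^{-1}A^*b$ for the Tikhonov solution. Let $\mathcal P$ be the class of laws with $Af=b$ that satisfy the following.

**Assumption 1 (Design).** Both $X$ and $Z$ are uniform on $[0,1]^q$, and $|Y|\le1$.

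**Assumption 2 (Closedness).** $\|Ah\|_{\mathcal F}\le B\|h\|_{\mathcal F}$ for all $h\in\mathcal F$.

**Assumption 3 (Source condition).** $A$ is compact and injective, and $f=(A^*A)^{\beta/2}w$ with $\|w\|\le B$.

**Assumption 4 (Approximation).** For all $a>0$ and $j\ge j_0$, we have $\|f^a\|_{\mathcal F}\le B$ and $\|A(I-\Pi_j)f^a\|^2\le B^22^{-jd\gamma}$.

Assumption 3 is the smoothness assumption of [1]. Assumption 2 and the first part of Assumption 4 are infinite-width versions of their closedness and zero approximation error assumptions. We use these versions so that the model stays fixed as the memory varies.

The uniform marginals and the second part of Assumption 4 are additional restrictions, which only strengthen the lower bound. The latter is a sieve stability condition. Up to constants, it follows from the first part under the link condition $\|A(I-\Pi_j)\|^2\le C2^{-jd/\beta}$; compare [5].

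Let $T^*(\varepsilon,S,P)$ be the least $T$ for which some algorithm achieves $\mathbb P(\|\hat f-f\|^2\le\varepsilon)\ge3/4$ throughout $\mathcal P$.

**Theorem 4.1 (Samples, memory and passes).** *Fix $d\ge3$, $\beta>0$ and $B\ge B_0(d,\beta)$. The following hold for all small $\varepsilon$ and all $S,P\ge1$.*

1. *(Lower bound) If $S<cD$, then $T^*=\infty$. In all cases,*
$$T^*(\varepsilon,S,P)\ge c\,\ell^{-5}\,\tau(\min\{SP,K\}).$$
*This remains true if each $Z$ comes with two conditionally independent draws of $(X,Y)$.*
2. *(Upper bound) If $\beta\le2$ and $S\ge CD\ell^2$, then Algorithm 1 gives*
$$T^*(\varepsilon,S,P)\le C\ell^3\,\tau(\min\{SP,K\}).$$

### 4.1 Dimension-free exponents

**Corollary 4.2.** *Let $0<\beta\le2$ and $x,y,z\ge0$. Memory $\varepsilon^{-x}$, sample size $\varepsilon^{-y}$ and $\varepsilon^{-z}$ passes suffice for every fixed $d,B$ and all small $\varepsilon$ if and only if*

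$$x\ge1\quad\text{and}\quad y\ge2\gamma-\min\{w-1,\ w/2\},\qquad\text{where }w=\min\{x+z,\gamma\}.$$

The exponents of [1] are $(x,y,z)=(4\gamma,2\gamma,0)$. In our model, $x$ can be lowered from $4\gamma$ to $1$ without changing $y$ or $z$. At that point none of the three exponents can be lowered on its own.

## 5 Proof sketch

### 5.1 Lower bound

We hide the first stage in $K$ signs $\sigma$ and the structural function in $D$ signs $\zeta$.

**Lemma 5.1 (Hard instances).** *There are $K$ disjoint cells of equal volume, functions $|g_k|\le1$ supported on them, a map $i:[K]\to[D]$, and laws $\mathbb P_{\zeta,\sigma}\in\mathcal P$ with the following properties.*

1. *$f=\sum_i\zeta_if_i$, where the $f_i$ are fixed and orthogonal with $\|f_i\|^2=16\varepsilon/D$.*
2. *Given $Z$ in cell $k$, a latent variable $V$ and the outcome $Y$ are independent signs with means $\sqrt\alpha\,\sigma_kg_k(Z)$ and $c_2\sqrt\mu\,\zeta_{i(k)}\sigma_kg_k(Z)$, for a constant $c_2$. Outside the cells both means are zero.*
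3. *$X$ is drawn from $(Z,V)$ by a kernel that does not depend on $(\zeta,\sigma)$.*

Cutting the data into blocks of length $K$ leads to the following *block model*. Let $\zeta,\sigma$ be independent and uniform. For $n\in[N]$, block $n$ holds $V_n,Y_n\in\{\pm1\}^K$. Given $(\zeta,\sigma)$, all entries are independent, with

$$\mathbb EV_{nk}=\rho_V\sigma_k,\qquad \mathbb EY_{nk}=\rho_Y\zeta_{i(k)}\sigma_k,\qquad 0<\rho_Y\le\rho_V\le\tfrac12.$$

**Lemma 5.2 (Information after $P$ passes).** *Let a deterministic algorithm with $S$ bits make $P$ passes over the blocks, and let $\Gamma$ list its states at all block boundaries. With $r^2=\min\{1,\,64N\rho_V^2\log(2K/\rho_V^2)\}$,*

$$I(\zeta;\Gamma)\le N\rho_Y^2\big(2r^2\min\{SP,K\}+5K\rho_V^2\big).$$

The proof charges the information to single blocks. Each block exchanges at most $2SP$ bits with the rest of the data, and the rest of the data predicts $\sigma$ only with correlation about $r$. The cases $r=1$ and $r<1$ give the two terms of (1).

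### 5.2 Convergence analysis

**Lemma 5.3 (Bias).** *If $\beta\le2$, then $\|f_{\theta^\circ}-f\|^2\le C\varepsilon$, $\|f_{\theta^\circ}\|_\infty\le C$ and $|G\theta^\circ-\mathbf b|^2\le C\alpha$.*

**Lemma 5.4 (Accurate products).** *For fixed $\delta,c'>0$ there is a constant $C_0$ with the following property. If $C_0D\le M\le K$, $a\in[\alpha,1]$ and $na\ge\varepsilon^{1/(4d)}\alpha\tau(M)$, then with probability at least $1-\varepsilon^{c'}$,*

$$\|(Q+aI)^{-1/2}(\hat Q-Q)(Q+aI)^{-1/2}\|\le\delta.\tag{3}$$

**Lemma 5.5 (Preconditioner).** *Let $H_l=Q+a_lI$. Suppose that every product at every level $l$ satisfies (3) with $a=a_l$ and $\delta^2=1/(288\nu)$. Then, for all $l$ and $g$,*

$$|\mathrm{Solve}_l(g)-H_l^{-1}g|_{H_l}\le\tfrac12|g|_{H_l^{-1}}.$$

The bound (3) is uniform over input vectors, so the preconditioner can reuse data. The spare factor $\varepsilon^{1/(4d)}$ pays for the recursion.

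## 6 Conclusions

In this model, memory and epochs are interchangeable once the estimate can be stored, and (1) gives their value in observations. The lower bound assumes a fixed reading order and does not cover reshuffling between epochs. The matching algorithm uses known marginals and Assumption 4, and its players are linear in fixed features. Whether trained ReLU networks attain the same tradeoff remains open.

## Broader Impact

These results are theoretical. They show that a causal estimator with a small auxiliary model can need much more data than an unconstrained analysis suggests.

# Appendices

## A Proof of the lower bound

### A.1 Proof of Lemma 5.1

**Cells.** Take a compactly supported mean-zero wavelet, scaled to have supremum norm one. Partition $[1/4,3/4]^q$ into $D$ dyadic cubes of side $\Delta\asymp2^{-J}$, each supporting a level-$J$ copy $h_i$ of this wavelet. In the same way, partition it into $K$ cells, each supporting a level-$J'$ copy $g_k$. Let $i(k)$ index the cube that contains cell $k$.

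For one constant $c_0$, we have $\|h_i\|^2=c_0/D$ and $\|g_k\|^2=c_0/K$. Let $\Pi_h$ project onto the span of the $h_i$ in the variable $x$, and let $\Pi_g$ project onto the span of the $g_k$ in $z$. By (2), both projections are uniformly bounded on $\mathcal F$.

**A base density.** We need a density that is large on the diagonal cubes but annihilates these wavelets. Take a smooth cutoff $0\le\eta\le1$ that equals one on $[1/4,3/4]^q$ and is supported in $[1/8,7/8]^q$. Let $k_0$ be the probability density on $\mathbb R^q$ proportional to $\exp(-|u|/(C_1\Delta))$. Define

$$\kappa(x,z)=\eta(x)\eta(z)k_0(x-z),\qquad \kappa_1=(I-\Pi_h)(I-\Pi_g)\kappa.$$

As either argument moves within one cube, $\kappa$ changes by a factor $1+O(1/C_1)$. The wavelets have mean zero and disjoint supports. Hence $|\Pi_h\kappa|$, $|\Pi_g\kappa|$ and $|\Pi_h\Pi_g\kappa|$ are pointwise $O(\kappa/C_1)$. Fix $C_1$ so that $\kappa/2\le\kappa_1\le2\kappa$. Both marginals of $\kappa_1$ then lie in $[0,2]$.

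Let $(e_j)$ be an orthonormal basis of $\{1,h_1,\dots,h_D\}^\perp$ consisting of bounded functions. Let $(e'_j)$ be smooth, orthonormal, mean-zero functions supported in $(0,1/8)^q$. Choose $t_j>0$ with $\sum_jt_j(\|e_j\|_\infty\|e_j'\|_\infty+\|e_j'\|_{\mathcal F})\le1/4$. Writing $E_x,E_z$ for integration in one variable, set

$$\pi_0=1+\tfrac18(I-E_x)(I-E_z)\kappa_1+\sum_jt_je_j(x)e_j'(z).$$

Then $\pi_0\ge1/4+\kappa/16$, and $\pi_0$ has uniform marginals. It is orthogonal to every $h_i$ in $x$ and to every $g_k$ in $z$. For a constant $c_1>0$, it is at least $c_1D$ when $x,z$ share a cube. Its integral operator is uniformly bounded on $\mathcal F$, because the cutoff, the convolution, the projections and the last sum all are.

**The perturbation.** Put $\bar g_i=\sum_{k:i(k)=i}\sigma_kg_k$. Draw $V$ as in the statement. For $Z$ in cell $k$, draw $X$ from the density $\pi_0(x,Z)+c_1DVh_{i(k)}(x)$. Outside the cells, use $\pi_0(x,Z)$. The joint density of $(X,Z)$ is

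$$\pi_0(x,z)+c_1D\sqrt\alpha\sum_ih_i(x)\bar g_i(z),$$

which has uniform marginals. With $\lambda=c_0c_1\sqrt\alpha$, we get $Ah_i=\lambda\bar g_i$ and $A^*\bar g_i=\lambda h_i$. Set $f_i=4\sqrt{\varepsilon/c_0}\,h_i$. Then $Af=\mathbb E[Y\mid Z]$ with $c_2=4c_1\sqrt{c_0}$.

**The assumptions.** By (2), the perturbation has norm at most $C\lambda2^{(J'-J)d/2}\le C$ on $\mathcal F$. This gives Assumption 2.

The joint density is bounded, so $A$ is compact. If $Ah=0$, testing against $1$, $\bar g_i$ and $e'_j$ shows that $h$ is orthogonal to $1$, $h_i$ and $e_j$. Thus $A$ is injective. Also $A^*Af=\lambda^2f$ and $\|f\|^2/\lambda^{2\beta}\le C$, which gives Assumption 3.

Finally, $f^a=\lambda^2(\lambda^2+a)^{-1}f$ and $\|f\|_{\mathcal F}\le C$. The quantity $\|A(I-\Pi_j)f^a\|^2$ vanishes for $j>J$ and is at most $C\mu\le C2^{-jd\gamma}$ for $j\le J$. This gives Assumption 4. ∎

### A.2 Proof of Lemma 5.2

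We use the following result [16, inequality (10), from Theorems 4 and 5]. Suppose Alice holds $\xi$ and Bob holds $Y$, where the pairs $(\xi_k,Y_k)$ are i.i.d. uniform signs with correlation $\rho$. For the transcript $\Gamma'$ of any interactive protocol with private randomness,

$$\mathrm{KL}\big(\mathbb P^\rho_{\xi,\Gamma'}\,\|\,\mathbb P^0_{\xi,\Gamma'}\big)\le\rho^2I(\Gamma';\xi,Y),\tag{4}$$

where the information is computed under $\mathbb P^\rho$.

**Step 1: reduction to one block.** Let $V=(V_1,\dots,V_N)$. Let $\mathbb Q$ be the law under which the $Y_n$ are replaced by independent uniform vectors. Then $I(\zeta;\Gamma)\le\mathbb E_\zeta\mathcal K_\zeta$, where $\mathcal K_\zeta$ is the divergence of the law of $(V,\Gamma)$ given $\zeta$ from its law under $\mathbb Q$. Fix $\zeta$. After flipping coordinates of the $Y_n$, we may assume $\zeta\equiv1$.

Given $V$, the values of $(Y_1,\dots,Y_N)$ that produce $\Gamma$ form a product set $\mathcal R_1\times\dots\times\mathcal R_N$. The factor $\mathcal R_n$ depends only on $V_n$ and on the states entering and leaving block $n$. Let $u$ be the uniform measure on $\{\pm1\}^K$, and let $\mathsf H$ denote entropy. Then

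$$\mathcal K_\zeta=-\mathsf H(\Gamma\mid V)-\sum_n\mathbb E\log u(\mathcal R_n).$$

Let $U_n$ denote all data except $Y_n$, and expand $\mathsf H(\Gamma\mid U_n)$ by the chain rule. Only states leaving block $n$ contribute, and each contributes at most its term in the expansion of $\mathsf H(\Gamma\mid V)$. Hence $\sum_n\mathsf H(\Gamma\mid U_n)\le\mathsf H(\Gamma\mid V)$, and

$$\mathcal K_\zeta\le\sum_n\Psi_n,\qquad\Psi_n:=-\mathsf H(\Gamma\mid U_n)-\mathbb E\log u(\mathcal R_n).\tag{5}$$

Fix $n$ and write $U=U_n$. With $U$ held fixed, let $\Psi(U,x)$ be the divergence between the law of $\Gamma$ when $Y_n$ has independent coordinates with mean vector $x$ and its law when $Y_n$ is uniform. Data processing gives $0\le\Psi(U,x)\le|x|^2$. Given $U$, the coordinates of $\sigma$ are independent. Therefore

$$\Psi_n=\mathbb E\Psi(U,\rho_Y\bar\sigma),\qquad\bar\sigma=\mathbb E[\sigma\mid U].$$

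**Step 2: the other data predict $\sigma$ weakly.** We have $\bar\sigma_k=\tanh\Lambda_k$. Given $\sigma_k$, the variable $\Lambda_k$ is a sum of at most $2N$ independent terms. Each is bounded by $2\rho_V$ and has mean at most $2\rho_V^2$ in absolute value. If $r<1$, then $4N\rho_V^2\le r/2$, and Hoeffding's inequality gives

$$\mathbb P(|\bar\sigma_k|>r)\le2e^{-r^2/(64N\rho_V^2)}=\rho_V^2/K.$$

If $r=1$, this probability is zero.

Let $\sigma^c$ be $\bar\sigma$ clipped to $[-r,r]^K$. Given $U$, draw independent signs $\xi_k$ with means $\sigma_k^c/r$. The product law with mean $\rho_Y\sigma^c$ is the average of the product laws with means $r\rho_Y\xi$. By convexity of the divergence,

$$\Psi_n\le\mathbb E\Psi(U,r\rho_Y\xi)+K\rho_Y^2\rho_V^2.\tag{6}$$

The construction is independent across $k$ and symmetric under a change of sign, so $\xi$ is uniform. Since $\mathbb E[V_{nk}\bar\sigma_k]=\rho_V$, we have $|\mathbb E[V_{nk}\xi_k]|\le2\rho_V/r$. It follows that $I(V_n;\xi)\le4K\rho_V^2/r^2$.

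**Step 3: a two-party protocol.** Give Alice $\xi$, and give Bob a vector $Y$ with correlation $r\rho_Y$. Alice privately draws $U$ from its conditional law given $\xi$ and sends $V_n$. The two then simulate all passes, with Bob processing block $n$ and Alice processing the rest. Apart from $V_n$, the transcript $\Gamma'$ has at most $2SP$ bits. Since also $\mathsf H(\xi,Y)\le2K$,

$$I(\Gamma';\xi,Y)\le4K\rho_V^2/r^2+2\min\{SP,K\}.$$

The likelihood ratio of $(\xi,U,\Gamma')$ against the uncorrelated case is $\mathbb P(Y\in\mathcal R_n\mid\xi)/u(\mathcal R_n)$, with $\mathcal R_n$ treated as a fixed set. This ratio depends only on $(\xi,\Gamma')$. So the left side of (4) equals $\mathbb E\Psi(U,r\rho_Y\xi)$. Combining (4), (5) and (6) proves the lemma. ∎

### A.3 Proof of Theorem 4.1, part 1

Draw $\zeta,\sigma$ uniformly, and estimate $\zeta_i$ by the sign of $\langle\hat f,f_i\rangle$. If $\|\hat f-f\|^2\le\varepsilon$, at most $D/16$ signs are wrong. A Hamming ball of this radius has uniform measure at most $e^{-D/3}$. By Fano's inequality, success with probability $1/2$ requires information at least $D/6-\log2\ge D/7$ about $\zeta$. In particular $S\ge D/7$, whatever $T$ and $P$ are.

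Let $M=\min\{SP,K\}$, so that $M\ge D/7$. We may assume $T\le\tau(M)$. Pad the data to $N=\lceil T/K\rceil$ blocks of length $K$. The probability that some cell is visited more than $\ell$ times within some block is at most $NK/\ell!=o(1)$.

Fix instrument values for which this does not happen, and set $\rho_V=2\ell\sqrt\alpha$ and $\rho_Y=2\ell c_2\sqrt\mu$. Even with double sampling, each block has at most $2\ell$ latent signs $V$ in cell $k$. Let $\mathbb P_\pm$ be their joint laws under $\sigma_k=\pm1$. Since $2\ell\operatorname{artanh}\sqrt\alpha\le\operatorname{artanh}\rho_V$, the likelihood ratio of these laws is at most $(1+\rho_V)/(1-\rho_V)$ in either direction. Hence

$$\tfrac12(\mathbb P_++\mathbb P_-)+\tfrac{V_{nk}}{2\rho_V}(\mathbb P_+-\mathbb P_-)$$

is a probability law, and drawing from it reproduces $\mathbb P_{\sigma_k}$. The outcomes are simulated from $Y_{nk}$ in the same way, and the regressors are then drawn as in Lemma 5.1.

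The instruments, the seed and the simulation randomness are independent of the block model. Fix values of all three for which the cell counts are at most $\ell$ and the success probability is at least $1/2$. This gives a deterministic algorithm to which Lemma 5.2 applies.

Put $t=N\mu$. Then $r^2\le\min\{1,C\ell^3t/\varepsilon\}$ and $K\alpha\le CD$, so

$$D/7\le C\ell^5\,t\,\big(M\min\{1,t/\varepsilon\}+D\big).$$

Either $t\ge c\ell^{-5}$ or $tM\min\{1,t/\varepsilon\}\ge c\ell^{-5}D$. Since $M\ge D/7$, both cases imply $t\ge c\ell^{-5}\big(D/M+\sqrt{\varepsilon D/M}\big)$. Thus $T+K\ge NK\ge c\ell^{-5}\tau(M)$. The term $K$ is negligible, because $\tau(M)\ge D/\mu\ge cDK$. ∎

## B Proof of the upper bound

We repeatedly use $\|G\|\le1$, $|\phi|^2\le CD$, $|\chi|^2\le CK$ and $D\varepsilon\asymp\varepsilon^{1/d}$.

### B.1 Proof of Lemma 5.3

Spectral calculus gives $\|f^\alpha-f\|^2\le B^2\varepsilon$ and $\|A(f^\alpha-f)\|^2\le B^2\alpha$. Letting $a\to0$ in Assumption 4 gives $\|f\|_{\mathcal F}\le B$.

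Let $\theta_*$ be the coefficient vector of $\Pi_Jf^\alpha$, and put $v=\theta_*-\theta^\circ$ and $h=f_v$. The normal equation $\alpha f^\alpha=-A^*A(f^\alpha-f)$ yields

$$\begin{aligned}|v|_H^2&=\langle\Pi_{J'}A(\Pi_Jf^\alpha-f),Ah\rangle+\alpha\langle f^\alpha,h\rangle\\&=-\langle A(I-\Pi_J)f^\alpha,\Pi_{J'}Ah\rangle-\langle(I-\Pi_{J'})A(f^\alpha-f),(I-\Pi_{J'})Ah\rangle\\&\le C\sqrt\mu\,|Gv|+C\mu\|h\|_{\mathcal F}.\end{aligned}$$

The last line uses (2) and Assumptions 2 and 4. Since $\|h\|_{\mathcal F}\le C|v|/\sqrt\varepsilon$, it is at most $C\sqrt\mu\,|v|_H$. Thus $|Gv|^2\le C\mu$ and $|v|^2\le C\varepsilon$. The claims follow from

$$\begin{aligned}\|f_{\theta^\circ}-f\|&\le|v|+\|(I-\Pi_J)f^\alpha\|+\|f^\alpha-f\|,\\ \|f_{\theta^\circ}\|_\infty&\le C\sqrt D\,|v|+C\|f^\alpha\|_{\mathcal F},\\ |G\theta^\circ-\mathbf b|&\le|Gv|+\|A(I-\Pi_J)f^\alpha\|+\|A(f^\alpha-f)\|.\qquad∎\end{aligned}$$

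### B.2 Proof of Lemma 5.4

The quantity $\alpha\tau(M)$ is at least $D/\varepsilon$, and at least $K\sqrt{D/(M\varepsilon)}\ge\sqrt{KD/\varepsilon}$. The hypothesis therefore gives

$$D^2+D\sqrt K+K\sqrt{D/M}\le\eta\,na,\qquad\eta=C\varepsilon^{1/(4d)}.\tag{7}$$

We use the matrix Bernstein inequality [24] in the following form. Let $\Xi$ have dimensions polynomial in $1/\varepsilon$, with $\|\Xi\|\le\Lambda$ and $\|\mathbb E\Xi\Xi^\top\|,\|\mathbb E\Xi^\top\Xi\|\le v$. Then the average of $n$ independent copies is within $C\ell(\sqrt{v/n}+\Lambda/n)$ of its mean, except with probability any prescribed power of $\varepsilon$.

Put $\Delta_i=\hat G_i-G$, and let $\|U\|_{\rm row}$ be the largest row norm of $U$. Taking $\Xi=U^\top\chi(Z)\phi(X)^\top$ for a fixed $U$ gives

$$\|U^\top\Delta_i\|\le C\ell\big(\|U\|_F\sqrt{D/n}+\|U\|_{\rm row}\sqrt{KD}/n\big).\tag{8}$$

For $U=I$ we may take $v\le CK$, so $\|\Delta_i\|\le C\ell\sqrt{K/n}$. Now apply (8) three times and use (7).

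- With $U$ ranging over the coordinate vectors, $\|\Delta_2\|_{\rm row}\le C\ell\sqrt\eta\le1$.
- With $U=\Delta_2$, which is independent of $\Delta_1$, we get $\|\Delta_2^\top\Delta_1\|\le C\ell^2D\sqrt K/n\le C\ell^2\eta a$.
- With $U=G(Q+aI)^{-1/2}$, which has norm at most one, $\|U^\top\Delta_i\|\le C\ell\sqrt{\eta a}$.

Expanding $\hat G_2^\top\hat G_1-G^\top G$ shows that the left side of (3), with $W$ replaced by $I$, is at most $C\ell^2\sqrt\eta$.

Next condition on the data. The ranges of $\hat G_1$ and $\hat G_2$ span at most $2D$ dimensions. With probability at least $1-2e^{-D}$, all singular values of $R$ on this span are within $C\sqrt{D/M}$ of one [25]. Also $\|\hat G_i(Q+aI)^{-1/2}\|^2\le2+C\ell^2K/(na)$. By (7), restoring $W$ adds at most $C\sqrt{D/M}+C\ell^2\eta$. The total is below $\delta$ for large $C_0$ and small $\varepsilon$. ∎

### B.3 Proof of Lemma 5.5

The case $l=0$ follows from $I\preceq H_0\preceq2I$. For the induction step, note that $H_l\preceq H_{l-1}\preceq\nu H_l$. Let

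$$E=|x-H_l^{-1}g|_{H_l}^2,\qquad E_0=|g|_{H_l^{-1}}^2,\qquad y=H_{l-1}^{-1}(g-H_lx).$$

By (3) and the induction hypothesis, the update adds $y+e$ to $x$, where $|e|_{H_{l-1}}\le\frac12|y|_{H_{l-1}}+\frac32\delta|x|_{H_l}$. The new error $E'$ satisfies

$$E'\le E-2y^\top H_{l-1}(y+e)+|y+e|_{H_{l-1}}^2=E-|y|_{H_{l-1}}^2+|e|_{H_{l-1}}^2.$$

We have $|y|_{H_{l-1}}^2\ge E/\nu$ and $|x|_{H_l}^2\le2E+2E_0$. Therefore

$$E'\le\Big(1-\frac1{4\nu}\Big)E+\frac{E_0}{32\nu}.$$

After $9\nu$ steps, $E\le(e^{-9/4}+1/8)E_0\le E_0/4$. ∎

### B.4 Proof of Theorem 4.1, part 2

Let $M=ms$. The parameter choices give $C_0D\le m\le M\le K$ and $M\ge c\min\{SP,K\}/\ell^2$. The algorithm thus uses $8n_0N_0\le C\ell^3\tau(\min\{SP,K\})$ observations.

**Passes.** A level-$l$ product reads its window $s'=\lceil w_l/n_0\rceil\le s$ times, and $w_l\le ns'\le2w_l$. Each stage has $(9\nu)^{L-l+1}$ such products, and $\alpha/a_l\le\nu^{l-L+1}$. Step 2 therefore uses at most $C\nu^29^L\varepsilon^{1/(4d)}sn_0$ reads. Fix $\nu$ so large that $9^L\le9\varepsilon^{-1/(8d)}$. The number of reads is then below $2sn_0$.

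Step 2 moves to a new pass only after using at least $2n_0$ observations in the current pass. It therefore needs at most $s-1$ additional passes, as does Step 1. Each stage starts in the pass where the previous stage ended. The total is at most $1+2N_0(s-1)\le P$.

**Products.** Since $\tau(ms')\le(s/s')\tau(ms)$, every product satisfies the hypothesis of Lemma 5.4. The schedule is deterministic and contains polynomially many products. By a union bound, the hypothesis of Lemma 5.5 holds in every stage with probability $1-o(1)$.

**Gradient noise.** The current $\theta$ is independent of the current stage's data and sketches, so we condition on it. Put

$$E=|\theta-\theta^\circ|_H^2,\qquad g=H(\theta-\theta^\circ),\qquad F=(1+\|f_\theta\|_\infty)^2,\qquad\hat e=\hat G_1\theta-\hat{\mathbf b}_1.$$

Then $\mathbb E\hat g(\theta)=g$ and $\operatorname{Cov}\hat e\preceq(F/n)I$. Lemma 5.3 and $n\le2K/\alpha$ give

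$$F\le C(1+DE/\alpha),\qquad\mathbb E|\hat e|^2\le C(E+FK/n).$$

For fixed $v$, we have $\operatorname{Cov}(Wv)=(|v|^2I+vv^\top)/M$. Hence

$$\operatorname{Cov}(W\hat e)\preceq\Big(\frac Fn+\frac{2\,\mathbb E|\hat e|^2}M\Big)I,\qquad\mathbb E|W\hat e|^2\le\frac{3K}M\,\mathbb E|\hat e|^2.$$

Also $\operatorname{tr}(H^{-1}Q)\le D$ and $\mathbb E|(\hat G_2-G)^\top v|^2\le CD|v|^2/n$. Averaging over at least $n_0/n$ independent windows gives

$$\mathbb E|\bar g-g|_{H^{-1}}^2\le C\,\frac n{n_0}\,\frac DM\Big(1+\frac K{n\alpha}\Big)\Big(E+\frac{FK}n\Big).$$

By (1), both $DK/(Mn_0)$ and $DK^2/(Mn_0^2\alpha)$ are at most $\mu$. Moreover $K/(n\alpha)\le1+K/(n_0\alpha)$. For large $C_0$, it follows that

$$\mathbb E|\bar g-g|_{H^{-1}}^2\le C\mu F+C(D/M+\varepsilon)E\le C\mu+E/100.$$

**Convergence.** When the stage's products are accurate, Lemma 5.5 shows that the next iterate $\theta'$ satisfies

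$$|\theta'-\theta^\circ|_H\le\tfrac12|\theta-\theta^\circ|_H+\tfrac32|\bar g-g|_{H^{-1}}.\tag{9}$$

Let $e_t$ be the expectation of $E$ after stage $t$, restricted to the event that all products so far were accurate. Then $e_0\le C$ and $e_{t+1}\le0.6e_t+C\mu$, so $e_{N_0}\le C\mu$. Since $H\succeq\alpha I$, Lemma 5.3 and Markov's inequality give $\|f_\theta-f\|^2\le C\varepsilon$ with probability at least $4/5$.

**Memory.** The algorithm stores $O(DL+m)$ numbers. Round each to a multiple of $\varepsilon^{C'}$. With probability $1-o(1)$, all sketch entries are at most $1/\varepsilon$ in absolute value. Each product or gradient then incurs an additive rounding error of at most $\varepsilon^{C'-C}$.

The routine $\mathrm{Solve}_l$ consists of a bounded number of linear operations, each bounded in the norms of Lemma 5.5. Additive errors therefore grow by a constant factor per level, and by $C^L\le\varepsilon^{-C}$ overall. For large $C'$, rounding adds at most $\sqrt\mu$ to (9), which preserves the conclusion.

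The recursion also gives $e_t\le C$ for all $t$. So, with probability $1-o(1)$, all iterates and hence all stored numbers are bounded by $\varepsilon^{-C}$. Thus $O(\ell)$ bits per number suffice, and the total is at most $S$. Running the algorithm with $\varepsilon/C$ in place of $\varepsilon$ changes only constants. ∎

## C Proof of Corollary 4.2

If $x<1$, then $x<p$ for large $d$, and Theorem 4.1 gives $T^*=\infty$.

Let $x\ge1$ and put $v=x+z$. For fixed $d$ and $B\ge B_0$, the theorem gives $T^*=\varepsilon^{-y_p+o(1)}$, where

$$y_p=\max\Big\{(1+p)\gamma+p-v,\ \ (1+p)\gamma+\frac{p-1-v}2,\ \ \gamma+p,\ \ \gamma+\frac{p\gamma+p-1}2\Big\}.$$

Smaller values of $B$ only shrink the class. The function $y_p$ is continuous and strictly increasing in $p$, and $p\uparrow1$ as $d\to\infty$. Hence the exponent $y$ suffices in every dimension exactly when $y\ge y_1$. Finally, $y_1=2\gamma-\min\{w-1,w/2\}$ with $w=\min\{v,\gamma\}$. ∎
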